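# Coded Caching Beyond Cache Size 1/K: Exact Small-Cache Rates for Known Request Counts and Asymptotics for Random Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server holds $N\ge2$ files and serves $K\ge N$ users, each with a cache of $M$ files. Chen, Fan and Letaief attained the cut-set rate $N(1-M)$ for $M\le1/K$. We determine how far this line continues when files are requested repeatedly, and what replaces it. If every file is guaranteed $r$ requests, the line is attained exactly when $M\le1/(K-r+1)$. If the request count of every file is positive and known at placement time, we find the optimal rate over all codes on a further interval of cache sizes. For equal counts of at least three, we also prove that linear placement cannot extend this second segment. Finally, for independent requests from any fixed positive popularity distribution and $K\to\infty$, the optimal average rate has a sharp transition at $KM=1/(1-p_{\min})$. Between $KM=1$ and this value its excess over the line is exponentially small, and we find the exponent. On an interval above this value the excess has order $K^{-2}$, and we find the constant.

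## I. Introduction

In the caching model of Maddah-Ali and Niesen [1], caches are filled before the requests are known, and one broadcast then serves all users. Chen, Fan and Letaief [2] showed that caching sums of pieces of different files attains the cut-set bound $N(1-M)$ for $K\ge N$ and $M\le1/K$. Tian and Chen [3] and Gómez-Vilardebó [4] gave coded placements for larger caches. Vijith Kumar, Rai and Jacob [5] showed that the peak rate leaves the cut-set line at $1/K$, and found the next segment when $K\le2N-1$.

The converse in [5] uses demands in which some file has only one requester. Such demands are exponentially rare when many users choose independently from a small library. Systems with restricted demand types were studied by Tian [6], who computed bounds for small cases, and by Shao et al. [7], who gave further constructions. General results on the average rate with unrestricted placement give constant-factor approximations [8], [9].

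This paper asks how far the result of [2] extends when files have several requesters. For every vector of positive request counts, we give a lower bound valid for all codes. We also give a scheme that meets it on an interval extending past the end of the cut-set segment. These two results then give the asymptotics of the average rate.

Several ingredients come from earlier work. MDS-coded versions of the placements in [2] and [4] were used for systems with offline users in [10], [11]. Our basic block is a truncated product-matrix regenerating code of Rashmi, Shah and Kumar [12]. Our converse accumulates caches conditioned on all but one file, as in [5], and its sum has the form of the regenerating-code bound in [13]. The new steps are to allow different amounts of interference at different groups of users, and to align the interference from all unwanted files within exactly those amounts.

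## II. Problem Setting

The files $W_1,\dots,W_N$, $N\ge2$, are independent and uniform on $\mathbb F^L$. The finite field $\mathbb F$ and the length $L$ are unrestricted. Entropies, cache sizes and rates are measured in files.

User $j$ stores a function $Z_j$ of the files, of size at most $M$. For a demand $d=(d_1,\dots,d_K)$, the server sends a function $X_d$ of the files, and user $j$ must recover $W_{d_j}$ from $(X_d,Z_j)$. Limits of achievable cache-rate pairs count as achievable. A code has *linear placement* if every $Z_j$ is linear. Its delivery may still be arbitrary.

Let $\mathbf k=(k_1,\dots,k_N)$ be positive integers with $\sum_nk_n\le K$. Let $\mathcal D_{\mathbf k}$ be the set of demands in which each $W_n$ has at least $k_n$ requesters. We write $R_{\mathbf k}(M)$ for the optimal peak rate over $\mathcal D_{\mathbf k}$, where the placement may depend on $\mathbf k$.

If $\sum_nk_n=K$, we call $\mathbf k$ a *composition*. The server then knows in advance how many users will request each file, but not which users. Throughout,
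$$s_n=K-k_n,\qquad r=\min_nk_n,\qquad s=K-r .$$

For a distribution $p$ with all $p_n>0$, let $\bar R_p(M)$ be the optimal expected rate when requests are independent with law $p$. Here every demand must be served, and the length of $X_d$ may depend on $d$.

## III. Main Results

**Theorem 1.** For every $\mathbf k$, we have $R_{\mathbf k}(M)=N(1-M)$ if and only if $M\le1/(K-r+1)$.

To describe what follows this segment, let $\gamma=(\gamma_0,\gamma_1,\dots,\gamma_N)$ be nonnegative, with sum $|\gamma|$. Put
$$m_n=\sum_{a\ne n}k_a\gamma_a,\qquad Q_n=\frac12\sum_{a,a'\ne n}k_ak_{a'}\min(\gamma_a,\gamma_{a'})+\frac{m_n}2, \tag{1}$$
where file indices run over $1,\dots,N$. Consider the conditions
$$(s_n+1)(M-\gamma_0-\gamma_n)-Q_n\le1\quad\text{for all }n, \tag{2}$$
$$\gamma_0+\gamma_n+\sum_{a\ne n}(m_a+\gamma_0+\gamma_a-\gamma_n)\le M\quad\text{for all }n. \tag{3}$$
Let $\Delta_{\mathbf k}(M)$ be the minimum of $|\gamma|$ subject to (2) alone. Since $Q_n$ is concave and piecewise linear, this is a linear program.

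**Theorem 2.** For every composition $\mathbf k$ and every $M\ge0$,
$$R_{\mathbf k}(M)\ge N(1-M)+\Delta_{\mathbf k}(M). \tag{4}$$
Equality holds whenever some minimizer satisfies (3). In particular, it holds on an interval $[0,M_1]$ with $M_1>1/(s+1)$.

**Theorem 3.** Let $\mathbf k$ be a composition with $k_1\ge\dots\ge k_N$, and put $P_j=k_1+\dots+k_j$.

(a) On an interval of positive length starting at $1/(s+1)$,
$$R_{\mathbf k}(M)=N(1-M)+\frac{(s+1)M-1}{c},$$
where
$$c=\max\Big\{s+1,\ \frac{(s+1)(s+2)}{2N},\ \max_{j:\,k_j>r}\frac{P_j(P_j+1)}{2j}\Big\}. \tag{5}$$

(b) If all $k_n$ equal $r\ge2$, then
$$R_{\mathbf k}(M)=N(1-M)+\frac{2N\big((s+1)M-1\big)}{(s+1)(s+2)} \tag{6}$$
for
$$\frac1{s+1}\le M\le M_2:=\frac{2(N-1)s+2}{(2N-3)s(s+1)}.$$

(c) If all $k_n$ equal $r\ge3$ and $M>M_2$, the optimal rate under linear placement is strictly larger than the right side of (6). For $N=2$ this holds for all codes.

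For random requests, put $x_0=1/(1-p_{\min})$ and
$$f_p(x)=\min\Big\{\sum_ng_n:\ g\ge0,\ \ \frac12\sum_{a,a'\ne n}p_ap_{a'}\min(g_a,g_{a'})\ge(1-p_n)x-1\ \text{ for all }n\Big\}. \tag{7}$$
This function is continuous, and it is positive exactly when $x>x_0$.

**Theorem 4.** Fix $N$, $p$ and $x$, and let $E_K=\bar R_p(x/K)-N(1-x/K)$. The following hold as $K\to\infty$.

(a) If $1<x<x_0$, then $E_K=\exp\big(-K\,D(1/x\,\|\,1-p_{\min})+o(K)\big)$, where $D$ is the binary relative entropy.

(b) If $x\ge x_0$, then $\liminf K^2E_K\ge f_p(x)$. Moreover, $K^2E_K\to f_p(x)$ whenever some minimizer in (7) satisfies
$$(N-2)\sum_ap_ag_a+p_ng_n<x\quad\text{for all }n. \tag{8}$$
For every $p$, this covers an interval of positive length starting at $x_0$.

The case $r=1$ of Theorem 1 is the result of [2] together with its known sharpness. For $K\le2N-1$, the composition with entries 1 and 2 has $c=K$, which gives the line of [4], [5]. The compositions $(2,2)$ and $(3,1)$ give the lines $3M+3R=5$ and $8M+6R=11$ found in [6]. Formula (5) contains these cases and gives the second slope for every composition.

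For equally popular files, concavity shows that (7) has a constant minimizer. Theorem 4 then gives
$$K^2E_K\to\frac{2N^2\big((N-1)x-N\big)}{(N-1)^2},\qquad \frac N{N-1}\le x<\frac{2N}{2N-3}.$$
By comparison, the rate in [3] exceeds the cut-set line by $(2N(N-1)(x-1)+o(1))/K^2$ for $1\le x\le2$. For $1<x<N/(N-1)$, the optimal average excess is exponentially smaller.

## IV. Examples

**Example 1.** Let $\mathbf k=(2,2)$, a case treated in [6]. View the files $A,B$ as polynomials of degree at most 2, and let user $j$ store $A(\alpha_j)+B(\alpha_j)$, with distinct $\alpha_j$. The server sends the values of each file at the two users who do not want it. Each user then obtains a third value of its own file from its cache. This attains $(M,R)=(1/3,4/3)$ on the cut-set line.

**Example 2.** Let $\mathbf k=(3,3,3)$. The result of [2] stops at $M=1/9$. Theorems 1 and 3 give
$$R_{\mathbf k}(M)=\max\Big\{3-3M,\ \frac{81-63M}{28}\Big\},\qquad 0\le M\le\frac{13}{63}.$$
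At the right endpoint a file has 63 symbols and a cache has 13. The contribution of each file to a cache lies in a hyperplane of $\mathbb F^{13}$. The server withholds a 12-dimensional subspace of each file and sends the other 153 symbols. At every user, the withheld parts of both unwanted files fall on one common line, which is complementary to the hyperplane of the wanted file.

**Example 3.** The compositions $(6,2,1)$ and $(4,4,1)$ both leave the cut-set line at $M=1/9$, with $c=21$ and $c=18$ respectively. In the first case, the optimal scheme leaves interference only at the six users of the most requested file. In the second, it spreads the interference over eight users.

**Example 4.** For two files with $p_1\ge p_2$ and $1<x<2/p_1$, Theorem 4 gives
$$K^2E_K\to\frac{2(p_1x-1)_+}{p_1^2}+\frac{2(p_2x-1)_+}{p_2^2}.$$
For equally popular files, the transition occurs at twice the cache size in [2].

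## V. Proof of Theorems

For a given demand, $T_n$ denotes the set of users requesting $W_n$. We write $W_{-n}$ for all files other than $W_n$, and $Z_S$ for the caches of a set $S$ of users.

### A. The Lower Bound

Split each file into $K!$ parts and run a differently permuted copy of the code on each part, as in [6]. This makes all entropies invariant under relabelling the users. It increases neither the peak rate over $\mathcal D_{\mathbf k}$ nor the expected rate, and it preserves linear placement. We call the resulting code symmetric.

**Lemma 1.** In a symmetric code, every demand $d$ with composition $\mathbf k$ satisfies $H(X_d)\ge N(1-M)+\Delta_{\mathbf k}(M)$.

*Proof.* Write $X=X_d$, and set
$$\gamma_n=M-H(W_n|X),\qquad \gamma_0=\sum_nH(W_n|X)-H(W_1,\dots,W_N|X)\ge0 .$$
Then $|\gamma|=H(X)-N(1-M)$. Since user $l$ decodes,
$$H(Z_l|X,W_{d_l})=H(Z_l|X)-H(W_{d_l}|X)\le\gamma_{d_l}. \tag{9}$$
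Every file is requested, so all $\gamma_n\ge0$. Subadditivity gives
$$H(W_n|X,W_{-n})\ge H(W_n|X)-\gamma_0=M-\gamma_0-\gamma_n. \tag{10}$$

By symmetry, $\lambda_{n,i}=H(Z_j|W_{-n},Z_S)$ depends only on $n$ and $i=|S|$, provided $j\notin S$. Choose $j\in T_n$ and $S$ disjoint from $T_n$. Then
$$\begin{aligned}\lambda_{n,i}&\ge H(Z_j|X,W_{-n},Z_S)=H(W_n|X,W_{-n},Z_S)\\&=H(W_n|X,W_{-n})-H(Z_S|X,W_{-n})\\&\ge M-\gamma_0-\gamma_n-\sum_{l\in S}\gamma_{d_l}.\end{aligned} \tag{11}$$
The last step uses (9) and (10), since $W_{-n}$ includes the file requested by each $l\in S$.

For $i=0,\dots,s_n$, let $S$ consist of the $i$ users outside $T_n$ with the smallest values $\gamma_{d_l}$. Summed over $i$, the last sums in (11) total
$$\sum_{l\le l',\ \ l,l'\notin T_n}\min(\gamma_{d_l},\gamma_{d_{l'}})=Q_n .$$
The chain rule gives
$$\sum_{i=0}^{s_n}\lambda_{n,i}=H(Z_1,\dots,Z_{s_n+1}|W_{-n})\le1 .$$
Hence $\gamma$ satisfies (2), and $|\gamma|\ge\Delta_{\mathbf k}(M)$. ∎

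### B. The Scheme

Fix distinct elements $\alpha_1,\dots,\alpha_K$ of a sufficiently large finite field $\mathbb F$. The codes below have one vector symbol for each user.

**Lemma 2.** For integers $0\le P\le e$ there is a linear code $B(e,P)\subseteq(\mathbb F^P)^K$, of dimension at most $(e+1)P-P(P+1)/2$, with the following property. Let $\Omega\subset\mathbb F$ have $e$ elements and omit at least one $\alpha_j$. Let $A$ be a set of $P$ users whose points lie in $\Omega$. Then there is a subcode of dimension $P$ on which the symbol of user $j$

- is a bijection onto $\mathbb F^P$ if $\alpha_j\notin\Omega$;
- has rank at most one if $j\in A$;
- is zero otherwise.

*Proof.* Take all symmetric polynomials $h(y,z)$ of degree less than $e$ in each variable. The symbol of user $j$ consists of the coefficients of $z^{e-P},\dots,z^{e-1}$ in $h(\alpha_j,z)$. Polynomials of degree less than $e-P$ in each variable give the zero word. So the dimension is at most
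$$\binom{e+1}2-\binom{e-P+1}2=(e+1)P-\frac{P(P+1)}2 .$$

Let $\tau(z)=\prod_{\omega\in\Omega}(z-\omega)$ and $U=\Omega\setminus\{\alpha_j:j\in A\}$. The polynomials $u$ of degree less than $e$ that vanish on $U$ form a space of dimension $P$. For each such $u$, take the Bezoutian
$$h_u(y,z)=\frac{\tau(y)u(z)-u(y)\tau(z)}{y-z}.$$
It is symmetric and has degree less than $e$ in each variable.

If $\alpha_j\in\Omega$, then $h_u(\alpha_j,z)=u(\alpha_j)\tau(z)/(z-\alpha_j)$. This has rank at most one as a function of $u$, and it is zero if $\alpha_j\in U$.

If $\alpha_j\notin\Omega$, then $h_u(\alpha_j,z)$ vanishes at the $e-P$ points of $U$. Suppose the symbol of user $j$ is zero. Then this polynomial has degree less than $e-P$, so it is zero, and $\tau(\alpha_j)u=u(\alpha_j)\tau$. Since $\deg u<\deg\tau$ and $\tau(\alpha_j)\ne0$, we get $u=0$. ∎

**Lemma 3.** Let $\sum_nk_n\le K$. If $\gamma\ge0$ satisfies (2) and (3), then $R_{\mathbf k}(M)\le N(1-M)+|\gamma|$.

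*Proof.* The conditions define a rational polyhedron in $(M,\gamma)$, so it suffices to treat rational points. Multiply $M$ and $\gamma$ by a common denominator $L$. For the rest of this proof they are integers counting symbols, and the right side of (2) is $L$.

*1) Blocks.* For integers $t\ge1$, let $P_{n,t}$ be the sum of $k_a$ over the files $a\ne n$ with $\gamma_a\ge t$. Put
$$B_n=\bigoplus_tB(s_n,P_{n,t}).$$
We have $\sum_tP_{n,t}=m_n$ and $\sum_tP_{n,t}(P_{n,t}+1)/2=Q_n$. Thus the symbols of $B_n$ lie in $\mathbb F^{m_n}$, and $\dim B_n\le(s_n+1)m_n-Q_n$.

For $d\in\mathcal D_{\mathbf k}$, choose a set $\Omega_n$ of $s_n$ field elements that contains $\alpha_l$ exactly when $l\notin T_n$. In layer $t$, apply Lemma 2 with $P_{n,t}$ users who request files $a\ne n$ with $\gamma_a\ge t$. This gives a subcode $B_n^d$ of dimension $m_n$. Its symbol at each user in $T_n$ is bijective, and its symbol at any other user $l$ has rank at most $\gamma_{d_l}$.

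For $l\notin T_n$, fix a subspace $I_{n,l}\subseteq\mathbb F^{m_n}$ of dimension exactly $\gamma_{d_l}$ that contains these symbols. This is possible because $m_n\ge\gamma_{d_l}$.

*2) Alignment.* We next choose linear maps, independent of the demand,
$$q_n:\mathbb F^M\to\mathbb F^{m_n},\qquad q_n':\mathbb F^M\to\mathbb F^{\gamma_0+\gamma_n}.$$
For a demand $d$ and a user $l$ with $d_l=n$, define
$$S_l=\{v\in\mathbb F^M:\ q_av\in I_{a,l}\text{ and }q'_av=0\text{ for all }a\ne n\}.$$
We require each pair $(q_a,q_a')$ to be jointly surjective. For all $d$ and $l$, we also require
$$q_n'(S_l)=\mathbb F^{\gamma_0+\gamma_n},\qquad q_a(S_l)=I_{a,l}\quad(a\ne n).$$

By (3), $S_l$ is defined by at most $M-\gamma_0-\gamma_n$ equations. Condition (3) also implies $m_a+\gamma_0+\gamma_a\le M$ for every $a$. Let $\mathbf Q$ be the matrix obtained by stacking all the maps. Each requirement then holds if $\mathbf A\mathbf Q$ has full row rank, for a certain fixed matrix $\mathbf A$ of full row rank with at most $M$ rows. For each $\mathbf A$, a maximal minor of $\mathbf A\mathbf Q$ is a nonzero polynomial in the entries of $\mathbf Q$. The number and degrees of these polynomials are bounded independently of the field. So one $\mathbf Q$ meets all requirements when the field is large.

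Over a large field we can also choose $I_l\subseteq S_l$, of dimension $\gamma_n$, on which $q_n'$ and all $q_a$ with $a\ne n$ are injective. Indeed, each of their kernels has codimension at least $\gamma_n$ in $S_l$. Finally, choose a linear map $\iota_l:\mathbb F^{\gamma_0}\to S_l$ such that
$$(t,v)\mapsto q_n'(\iota_lt+v)\quad\text{is bijective on }\mathbb F^{\gamma_0}\times I_l. \tag{12}$$

*3) Placement.* Let $F_n=\ker q_n\cap\ker q_n'$, which has dimension $M-m_n-\gamma_0-\gamma_n$. Let $\sigma_n:\mathbb F^{m_n}\to\ker q_n'$ be a linear right inverse of $q_n$.

Identify part of $W_n$ with a pair $(b_n,\phi_n)$, where $b_n\in B_n$ and $\phi_n$ is a polynomial of degree at most $s_n$ with coefficients in $F_n$. By (2), this uses at most
$$(s_n+1)(M-\gamma_0-\gamma_n)-Q_n\le L$$
symbols. Any remaining symbols of the file are always broadcast. User $l$ stores
$$Z_l=\sum_n\big(\sigma_nb_{n,l}+\phi_n(\alpha_l)\big)\in\mathbb F^M .$$

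*4) Delivery.* Fix $d$. Let $Y_a$ be the space of triples $(b,\phi,t)$, with $b\in B_a^d$, $\phi$ as in step 3 and $t\in\mathbb F^{\gamma_0}$, such that
$$\sigma_ab_l+\phi(\alpha_l)\in\iota_lt+I_l\quad\text{for all }l\notin T_a, \tag{13}$$
and $\phi$ vanishes at the remaining points of $\Omega_a$.

Given $b$ and $t$, exactly one vector of $\iota_lt+I_l$ is mapped by $q_a$ to $b_l$, and this vector lies in $\ker q_a'$. Therefore (13) prescribes one value $\phi(\alpha_l)\in F_a$. In total $\phi$ is prescribed at $s_a$ points, so
$$\dim Y_a=m_a+\gamma_0+\dim F_a=M-\gamma_a .$$
Let $Y\subseteq\prod_aY_a$ be defined by $\sum_at_a=0$. It has dimension $NM-|\gamma|$.

We claim that if an element of $Y$ gives $Z_l=0$ and $d_l=n$, then $(b_n,\phi_n,t_n)=0$. By (13), the files other than $W_n$ contribute a total of $-\iota_lt_n+v$ to $Z_l$, for some $v\in I_l$. The contribution of $W_n$ lies in $\ker q_n'$. Applying $q_n'$ and using (12) gives $t_n=0$ and $v=0$.

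Hence $\sigma_nb_{n,l}+\phi_n(\alpha_l)=0$. Applying $q_n$ gives $b_{n,l}=0$, so $b_n=0$. Now $\phi_n$ vanishes on $\Omega_n$ and at $\alpha_l$, so $\phi_n=0$. This proves the claim.

Every file is requested, so the claim shows that forgetting the $t_a$ embeds $Y$ in the space $\mathbb F^{NL}$ of libraries. The server sends the coset of $Y$ containing the library, using $NL-NM+|\gamma|$ symbols. By the claim, two libraries with the same coset and the same $Z_l$ have the same $W_{d_l}$. So every user decodes. ∎

### C. Proof of Theorems 1 and 2

The vector $\gamma=0$ always satisfies (3), and it satisfies (2) exactly when $(s+1)M\le1$. Lemma 3 therefore gives achievability in Theorem 1. For the converse, $\mathcal D_{\mathbf k}$ contains a demand whose composition has least entry $r$. Lemma 1 bounds its rate below by $N(1-M)$, with a positive gap when $(s+1)M>1$.

Lemmas 1 and 3 give (4) and its equality case. The function $\Delta_{\mathbf k}$ is continuous and vanishes on $[0,1/(s+1)]$. The left side of (3) is at most $NK|\gamma|$. So every minimizer satisfies (3) up to some $M_1>1/(s+1)$. ∎

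### D. Proof of Theorem 3

*Part (a).* Let $1/(s+1)\le M\le1/s$. Condition (2) holds automatically for files with $k_n>r$. Call the other files rare, and let $\nu$ be their number. By concavity, we may average a minimizer over permutations of the rare files. The only remaining condition is
$$\Phi(\gamma):=(s+1)(\gamma_0+\gamma_N)+Q_N\ge(s+1)M-1 .$$

Both $\Phi$ and $|\gamma|$ are additive when $\gamma$ is decomposed into $\gamma_0$ and the level sets $J=\{a:\gamma_a>t\}$. Each level set contains all rare files or none. So the largest ratio $\Phi/|\gamma|$ is attained by $\gamma_0$ alone or by the indicator of such a set.

Write $\beta(P)=P(P+1)/2$. The coordinate $\gamma_0$ gives the ratio $s+1$. The set of all files gives $\beta(s+1)/N$. The best set of $j$ files with no rare file gives $\beta(P_j)/j$. These are the terms of (5).

It remains to bound a set consisting of the rare files and $j\ge0$ others. With $P_0=0$, define the convex function
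$$\psi(t)=s+1+\beta(P_j+tr)-c(j+1+t).$$
The definition of $c$ gives $\psi(0)\le0$. It also gives $\psi(N-1-j)\le0$, since $P_j+(N-1-j)r\le s$. Hence $\psi(\nu-1)\le0$, so this set has ratio at most $c$. Thus $\Delta_{\mathbf k}(M)=((s+1)M-1)/c$, and Theorem 2 applies.

*Part (b).* All files are rare, so the computation above holds for every $M\ge1/(s+1)$. Since $s+2=(N-1)r+2\ge2N$, we have $c=(s+1)(s+2)/(2N)$. One minimizer is
$$\gamma_0=0,\qquad\gamma_n=\theta:=\frac{2((s+1)M-1)}{(s+1)(s+2)}\quad(1\le n\le N).$$
Condition (3) becomes
$$\big((N-1)s+1\big)\theta\le M, \tag{14}$$
which is equivalent to $M\le M_2$.

*Part (c).* Suppose a sequence of codes approaches the line (6) at some $M>1/(s+1)$. We show that (14) must hold.

Symmetrize over files as well as users. Pass to a subsequence along which the joint entropies of the finitely many variables used below converge. All identities refer to these limits.

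In the proof of Lemma 1, file symmetry gives $\gamma_1=\dots=\gamma_N$. Summing (11) gives
$$(s+1)M-1\le(s+1)\gamma_0+cN\gamma_1 .$$
The assumed rate gives $c(\gamma_0+N\gamma_1)\le(s+1)M-1$. For $r\ge3$ we have $c>s+1$. Therefore $\gamma_0=0$, $\gamma_n=\theta$, and every step of (10) and (11) is tight. In particular,
$$\lambda_{n,i}=M-(i+1)\theta .$$
For $N=2$, the inequality $\lambda_{n,s}\ge0$ is already (14).

For general $N$, tightness gives the following for every demand, every $j\in T_n$, and every $S$ disjoint from $T_n$:
$$H(Z_S|X,W_{-n})=|S|\theta,\qquad I(Z_j;X|W_{-n})=0,\qquad I(W_n;W_{-n}|X)=0. \tag{15}$$
Taking $|S|=1$ and comparing with (9), we also get, for every user $l$,
$$H(Z_l|X,W_{d_l})=\theta,\qquad H(Z_l|X)=H(Z_l)=M. \tag{16}$$

Now assume linear placement, and identify caches and files with the spaces of linear forms they determine. Fix a user $l$. For $j\ne l$, define
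$$G_n=Z_l\cap W_{-n},\qquad G_{n,j}=Z_l\cap(Z_j+W_{-n}).$$
Their entropies are $M-\lambda_{n,0}=\theta$ and $M-\lambda_{n,1}=2\theta$. Since $G_{n,j}\cap W_{-n}=G_n$, we have $H(G_{n,j}|W_{-n})=\theta$. Write $V_d=(X_d,W_{d_l})$. Equations (15) and (16) give three facts.

1. If $d_l\ne n$ and $d_j\ne n$, then $H(G_{n,j}|V_d)\le I(Z_l;Z_j,W_{-n}|V_d)=\theta-\theta=0$. Such a $j$ exists whenever $d_l\ne n$, so $H(G_n|V_d)=0$ as well.
2. If $d_l\ne n$ and $d_j=n$, then $H(G_{n,j}|V_d)\ge H(G_{n,j}|X_d,W_{-n})=H(G_{n,j}|W_{-n})=\theta$.
3. If $d_l=n$, then $H(G_n|V_d)=H(G_n|X_d)=H(G_n)=\theta$.

We now list $(N-1)s+1$ of these variables. For each one we give a demand $d$ such that $V_d$ determines all earlier variables but leaves entropy at least $\theta$ in the current one. Fix a demand $d^*$ with $d_l^*=1$.

- First list $G_2,\dots,G_N$. For $G_n$, use any demand with $d_l=n$.
- Next list the $G_{n,j}$ with $n\ne1$ and $d_j^*\notin\{1,n\}$. Change $d^*$ by moving $j$ to file $n$, one requester of $n$ to file 1, and one requester of file 1 other than $l$ to file $d_j^*$.
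- Then list the $G_{n,j}$ with $n\ne1$, $d_j^*=1$ and $j\ne l$. Change $d^*$ by exchanging the requests of $j$ and one requester of $n$.
- Finally list one $G_{2,j}$ with $d_j^*=2$, and use $d^*$ itself.

In each case, no earlier $G_{a,j'}$ has $d_{j'}=a$, and no earlier $G_a$ has $d_l=a$. So the three facts give the required property. The list has
$$(N-1)+(N-1)(s-1)+1=(N-1)s+1$$
members. Each is a function of $Z_l$ and has entropy at least $\theta$ given its predecessors. The chain rule gives (14). ∎

### E. Proof of Theorem 4

Put $M=x/K$. Let $\mathbf k(d)$ be the vector of request counts, and let $\mathcal F$ be the event that every file is requested. Then $\Pr(\mathcal F^c)\le N(1-p_{\min})^K$, and Lemma 1 gives
$$E_K\ge\mathbb E\big[\Delta_{\mathbf k(d)}(M)\,\mathbf 1_{\mathcal F}\big]-N^2(1-p_{\min})^K. \tag{17}$$

*Part (a).* Let $D_x=D(1/x\,\|\,1-p_{\min})$. Use Theorem 1 with all $k_n=K+1-\lfloor K/x\rfloor$. Their sum is at most $K$ for large $K$, because $1-1/x<p_{\min}\le1/N$. For demands outside $\mathcal D_{\mathbf k}$, send the whole library. This gives
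$$E_K\le N^2\Pr\big[\mathrm{Bin}(K,1-p_{\min})\ge\lfloor K/x\rfloor\big]=e^{-KD_x+o(K)} .$$

Conversely, fix a least popular file $n$. With probability $e^{-KD_x+o(K)}$, at least $K/x$ users do not request it. If $\mathcal F$ also holds, then $(s_n+1)M-1\ge M$. Since $(s_n+1)(\gamma_0+\gamma_n)+Q_n\le K^2|\gamma|$, this forces $\Delta_{\mathbf k(d)}(M)\ge M/K^2$. As $x>1$, we have $D_x<-\ln(1-p_{\min})$. So $\mathcal F^c$ is exponentially less likely, and (17) gives the matching lower bound.

*Part (b).* Fix a small $\varepsilon>0$. With probability tending to one, $|k_n(d)/K-p_n|\le\varepsilon$ for all $n$. For such a composition, let $\gamma$ be a minimizer and put $g_n=K^2\gamma_n$.

Suppose $K^2|\gamma|\le f_p(x)$. Then (2) shows that $g$ satisfies the constraints of (7) up to an error $O(\varepsilon+1/K)$. Adding $\eta$ to every $g_n$ raises the left side of the $n$th constraint by $\eta(1-p_n)^2/2$, so some $\eta=O(\varepsilon+1/K)$ makes $g$ feasible. Thus in all cases
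$$K^2\Delta_{\mathbf k(d)}(M)\ge f_p(x)-O(\varepsilon+1/K).$$
Substitute this in (17), let $K\to\infty$, and then let $\varepsilon\to0$. This proves the lower bound.

For the upper bound, take a minimizer $g$ satisfying (8), and set
$$k_n=\lfloor(p_n-\varepsilon)K\rfloor,\qquad\gamma_0=0,\qquad\gamma_n=(g_n+\eta)/K^2 .$$
The left side of (3), multiplied by $K$, is at most the left side of (8) plus $O(\eta+1/K)$. So (3) holds for small $\eta>0$ and large $K$. The increase by $\eta$ makes (2) hold when $\varepsilon$ is small relative to $\eta$ and $K$ is large.

Use Lemma 3 on $\mathcal D_{\mathbf k}$, and send the whole library otherwise. By Hoeffding's inequality,
$$E_K\le\frac{f_p(x)+N\eta}{K^2}+N^2e^{-2\varepsilon^2K}.$$
Letting $K\to\infty$ and then $\eta\to0$ proves convergence. Finally, every minimizer has $g_n\le f_p(x)$, and $f_p(x)\to0$ as $x\downarrow x_0$. Hence (8) holds on an interval starting at $x_0$. ∎

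## VI. Conclusion

The cut-set segment of [2] is limited by the least requested file, and it ends at $1/(K-r+1)$ when $r$ requests per file are guaranteed. For every known composition, the next slope is given by (5), over all codes. For independent requests and many users, the corresponding transition lies at $KM=1/(1-p_{\min})$. These results do not determine the second segment of the peak rate over all demands when $K\ge2N$. They also leave open whether nonlinear placement can extend (6) past $M_2$ when $N\ge3$.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Z. Chen, P. Fan and K. B. Letaief, "Fundamental limits of caching: Improved bounds for small buffer users," arXiv:1407.1935.

[3] C. Tian and J. Chen, "Caching and delivery via interference elimination," arXiv:1604.08600.

[4] J. Gómez-Vilardebó, "Fundamental limits of caching: Improved bounds with coded prefetching," arXiv:1612.09071.

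[5] Vijith Kumar K P, B. K. Rai and T. Jacob, "The exact rate memory tradeoff for small caches with coded placement," arXiv:2102.04797.

[6] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," arXiv:1611.00024.

[7] S. Shao, J. Gómez-Vilardebó, K. Zhang and C. Tian, "On the fundamental limits of coded caching systems with restricted demand types," *IEEE Trans. Commun.*, 2021.

[8] J. Zhang, X. Lin and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[9] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[10] Y. Ma and D. Tuninetti, "On coded caching systems with offline users, with and without demand privacy against colluding users," arXiv:2401.06894.

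[11] D. Tuninetti, "Hotplug coded caching: Uncoded versus row-wise coded placements," arXiv:2611.03045.

[12] K. V. Rashmi, N. B. Shah and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[13] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.
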